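\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ed}{\E_{s\sim d^{\pi^*}}}
\newcommand{\stu}{\hat{\pi}_\infty}
\newcommand{\mean}{\bar{\pi}_\infty}
\DeclareMathOperator{\Lip}{Lip}

\title{A Short Proof of the Generalisation Bound\\ for Ensembles of Distilled Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distilling a trained reinforcement learning agent into an ensemble of new networks can improve its return in environments it has never seen. \citet{wel25} support this with a theorem: if the training states cover a symmetry group to accuracy $\kappa$, an ensemble of $N$ infinitely wide students has a test optimality gap of order $\kappa+1/\sqrt{N}$. Their proof goes through the theory of emergent equivariance in deep ensembles. We give a one-page proof that needs none of that theory. Each test state lies close to a training state with the same optimal action, and the mean student is a Lipschitz function that fits the training data. A linear recursion then turns action errors into a bound on the return. The argument uses no symmetry of the network, no tail inequality and no value function. It also avoids an unjustified step in the original, where a probability bound for a single state is integrated over all states.
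\end{abstract}

\section{Introduction}
A reinforcement learning (RL) agent is often deployed in situations that differ from those it was trained in. Zero-shot policy transfer \citep[ZSPT,][]{kirk} models this by training the agent in one set of \emph{contexts} and scoring it, without further learning, in another. \citet{lyle} observed that copying a trained policy into a new network can raise this score. \citet{wel25} gave a guarantee for the procedure when the test states are related to the training states by a symmetry group. Their main theorem bounds the optimality gap of a distilled ensemble by two terms, one for the symmetries missing from the data and one for the finite size of the ensemble.

The proof of that theorem has three layers. The first shows that an infinite ensemble is approximately invariant, using the symmetry of the neural tangent kernel and a commutation lemma for permutations of the dataset \citep{gerken}. The second passes to a finite ensemble by inverting a Gaussian tail bound with the Lambert $W$ function. The third converts action errors into returns \citep{maran}, using the performance difference lemma \citep{kakade} and the Lipschitz continuity of value functions \citep{rachelson}.

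The first layer delivers more than the theorem needs. It gives approximate invariance at every input and every training time. The theorem concerns only the converged student, and only the orbits of the training states. There the student can be compared directly with a label that it fits exactly. Our contributions are:
\begin{itemize}
\item A complete proof of Theorem~1 of \citet{wel25} from the definitions, with the same prefactor and with constants that depend on the same quantities (Section~\ref{sec:bound}). The three layers are replaced by a Lipschitz inequality, a rescaling and a geometric series.
\item Two checks that nothing is lost, neither of which the proof needs. Appendix~\ref{app:constants} compares our constants with those inside the original proof. Appendix~\ref{app:conditional} shows that a bound of the same form holds if the assumption on the student is treated as a conditioning event.
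\end{itemize}

\section{Background}
A Markov decision process (MDP) has a state space $S\subseteq\R^m$, an action space $A$, a transition kernel $T$, a reward $R$, an initial distribution $p_0$ and a discount factor $\gamma\in[0,1)$. As in \citet{wel25}, we take $A=\R$ and deterministic policies $\pi:S\to\R$. The return and the discounted visitation distribution of $\pi$ are
\[
J^\pi=\sum_{t\ge0}\gamma^t\,\E_\pi[R(s_t,a_t)],
\qquad
d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\Prob_\pi(s_t\in\cdot\,).
\]
In a contextual MDP (CMDP), the state includes a context that stays fixed during an episode. A ZSPT problem specifies disjoint sets $C_{train}$ and $C_{test}$ of contexts. Throughout, $J^\pi$ and $d^\pi$ refer to the testing contexts.

We write $\Lip(f)$ for the smallest Lipschitz constant of $f$. States carry the Euclidean norm, and state-action pairs $z=(s,a)$ carry the metric $\rho(z,z')=\|s-s'\|+|a-a'|$. The Wasserstein distance between two laws with finite first moments is $\W(p,q)=\sup_{\Lip(f)\le1}|\int f\,dp-\int f\,dq|$. A CMDP is \emph{$(L_T,L_R)$-Lipschitz} if, for all $z$ and $z'$,
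\[
\W\big(T(\cdot|z),T(\cdot|z')\big)\le L_T\,\rho(z,z'),
\qquad
|R(z)-R(z')|\le L_R\,\rho(z,z').
\]

\subsection{Policy distillation}
A \emph{teacher} $\pi_\beta$ labels a dataset $\D=\{x_1,\dots,x_n\}$ of states with actions $y_i=\pi_\beta(x_i)$. A randomly initialised \emph{student} network $\pi_\theta$ is trained by gradient descent on the loss $\frac1n\sum_i(\pi_\theta(x_i)-y_i)^2$. We regard the labels as part of the dataset.

\subsection{Ensembles in the infinite width limit}
\label{sec:width}
We use the same model of an infinitely wide network as \citet[Appendix~A.3]{wel25}, due to \citet{jacot} and \citet{lee}. At initialisation the network is a centred Gaussian process $F$ on $\R^m$ with continuous covariance. After training to convergence it is
\[
s\;\mapsto\;F(s)+\Theta(s,\D)\,\Theta(\D,\D)^{-1}\big(y-F(\D)\big).
\]
Here the neural tangent kernel $\Theta(s,x)$ is the wide limit of $\E_\theta\langle\nabla_\theta\pi_\theta(s),\nabla_\theta\pi_\theta(x)\rangle$, and the model takes the Gram matrix $\Theta(\D,\D)$ to be invertible.

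The \emph{ensemble} $\stu$ is the average of $N$ such networks with independent initialisations $F_1,\dots,F_N$. Since $F=N^{-1/2}\sum_kF_k$ has the same law as $F_1$, averaging gives
\begin{equation}
\label{eq:model}
\stu=\mean+\frac{\xi}{\sqrt N},
\qquad
\mean=\sum_{i=1}^n\alpha_i\,\Theta(\cdot,x_i),
\qquad
\alpha=\Theta(\D,\D)^{-1}y,
\end{equation}
where $\xi=F-\Theta(\cdot,\D)\Theta(\D,\D)^{-1}F(\D)$ is a centred Gaussian process \emph{whose law does not depend on $N$}. We take a separable, jointly measurable version of $\xi$ and write $\Sigma_\infty(s)$ for the variance of $\xi(s)$. Substituting a training state gives $\mean(x_i)=y_i$ and $\xi(x_i)=0$.

The theorem assumes \emph{Lipschitz continuous derivatives with respect to the parameters}. As in \citet[Appendix~E.2]{wel25}, this means that $s\mapsto\nabla_\theta\pi_\theta(s)$ is Lipschitz, with constants for which the estimate
\[
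|\Theta(s,x)-\Theta(s',x)|
=\big|\E_\theta\langle\nabla_\theta\pi_\theta(s)-\nabla_\theta\pi_\theta(s'),\nabla_\theta\pi_\theta(x)\rangle\big|
\le \ell(x)\,\|s-s'\|
\]
holds in the limit with a finite $\ell(x)$. We use the assumption only through this inequality. It shows that $\Sigma_\infty$ is bounded on bounded sets and that
\begin{equation}
\label{eq:lipmean}
\Lip(\mean)\le\sum_{i=1}^n|\alpha_i|\,\ell(x_i)<\infty .
\end{equation}

\section{Related work}
The setting, the theorem and the split of the error into a mean and a fluctuation are due to \citet{wel25}. Theirs is the only earlier proof that we know of. Its invariance estimate is Lemma~6.2 of \citet{gerken}, whose exact equivariance result was extended beyond the infinite width limit by \citet{nordenfors}. A sequel on offline RL \citep{wel26} extends that lemma to vector-valued outputs and follows the same route. Our proof does not pass through invariance of the ensemble.

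The techniques we use instead are familiar from other problems. \citet{makdah} control the error of a Lipschitz imitator through the covering radius of its demonstrations. \citet{lederer} bound the Lipschitz constant of a kernel predictor in essentially the manner of \eqref{eq:lipmean}. Our first step combines these ideas, and chooses the nearby training state within the same orbit so that the optimal policy needs no regularity. Our last step reproves the inequality of \citet{maran} by adapting the Wasserstein recursion of \citet{asadi}. They apply it to a uniform error in the transition model, whereas we apply it to the expected action error at each time. Our contribution is to show that these elementary tools suffice for the whole theorem.

\section{Generalisation through invariance}
We first recall the setting of \citet{wel25}. Let a group $G$ act on states through an orthogonal representation $\psi$.

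\begin{definition}[Generalisation through invariance ZSPT]
\label{def:gti}
A ZSPT problem with optimal policy $\pi^*$ is a \emph{GTI-ZSPT} if there are a finite subgroup $B\le G$ and a set of states $\bar S$ with the following properties. Over all contexts, the states visited by $\pi^*$ form the set $\psi(G)\bar S$. In the training contexts they form the set $\psi(B)\bar S$. Finally, $\pi^*(\psi(g)\bar s)=\pi^*(\bar s)$ for all $g\in G$ and $\bar s\in\bar S$.
\end{definition}

\begin{definition}[\citealp{gerken}]
The discrepancy between $B$ and $G$ is
\[
\kappa=\sup_{g\in G}\,\min_{b\in B}\|\psi(g)-\psi(b)\|_{op}.
\]
\end{definition}

\noindent\textbf{Example.} In the reacher task of \citet{wel25}, a planar arm is placed at an arbitrary angle around its goal, so $G=SO(2)$. Training at $k$ equally spaced angles gives $\kappa=2\sin(90^\circ/k)$. Turning any state on an optimal test trajectory by at most $180^\circ/k$ produces a training state that calls for the same action. This is the only feature of the symmetry that our proof uses.

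\subsection{Bounding the performance}
\label{sec:bound}
The teacher agrees with $\pi^*$ in the training contexts and is unrestricted elsewhere. The dataset consists of the states it visits there, so
\begin{equation}
\label{eq:data}
\D=\psi(B)\bar S,\qquad y_i=\pi^*(x_i).
\end{equation}
Put $\bar r=\Ed\|s\|$ and $Z=\Ed|\xi(s)|$. The latter is a random variable, since it depends on the initialisations. As $\D$ is finite and $\psi$ is orthogonal, $\psi(G)\bar S$ is bounded. Hence $\bar r$ and $\E Z\le\Ed\sqrt{\Sigma_\infty(s)}$ are finite, and so are the constants
\begin{equation}
\label{eq:constants}
\bar C_\Theta=\bar r\,\Lip(\mean),
\qquad
\bar C_{\Sigma_\infty}(\epsilon)=\min\{c:\Prob(Z\le c)\ge1-\epsilon\},
\qquad 0<\epsilon<1 .
\end{equation}
The first depends only on $d^{\pi^*}$, the kernel $\Theta$ of the architecture and the dataset. The second depends in addition on the initialisation distribution and on $\epsilon$. Neither depends on $N$.

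\begin{theorem}[\citealp{wel25}, Theorem 1]
\label{thm:main}
In an $(L_T,L_R)$-Lipschitz GTI-ZSPT, let $\stu$ be an ensemble of $N$ infinitely wide networks with Lipschitz continuous parameter derivatives, distilled on the dataset \eqref{eq:data}. With probability at least $1-\epsilon$, whenever $\stu$ is $L$-Lipschitz with $\gamma L_T(1+L)<1$, its return in the testing contexts satisfies
\begin{equation}
\label{eq:main}
J^{\pi^*}-J^{\stu}\le\frac{L_R}{(1-\gamma)\big(1-\gamma L_T(1+L)\big)}
\Big(\kappa\,\bar C_\Theta+\frac{1}{\sqrt N}\,\bar C_{\Sigma_\infty}(\epsilon)\Big).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: a nearby training state has the right label.}
Let $u$ be any Lipschitz function with $u(x_i)=y_i$ for all $i$, and let $s=\psi(g)\bar s$ be a state visited by $\pi^*$. Choose $b\in B$ with $\|\psi(g)-\psi(b)\|_{op}\le\kappa$ and put $x=\psi(b)\bar s\in\D$. Then $\|s-x\|\le\kappa\|\bar s\|=\kappa\|s\|$ and $u(x)=\pi^*(x)=\pi^*(s)$. Therefore
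\begin{equation}
\label{eq:near}
|u(s)-\pi^*(s)|=|u(s)-u(x)|\le\kappa\,\|s\|\Lip(u).
\end{equation}

\emph{Step 2: average over states.}
Apply \eqref{eq:near} to $u=\mean$, use \eqref{eq:model} and integrate over $d^{\pi^*}$. For every draw of the initialisations,
\begin{equation}
\label{eq:action}
\Ed|\stu(s)-\pi^*(s)|\le\kappa\,\bar C_\Theta+\frac{Z}{\sqrt N}.
\end{equation}
By \eqref{eq:constants}, $Z\le\bar C_{\Sigma_\infty}(\epsilon)$ with probability at least $1-\epsilon$.

\emph{Step 3: from actions to returns.}
Let $\pi$ be any $L$-Lipschitz policy, put $\lambda=L_T(1+L)$ and suppose $\gamma\lambda<1$. Run $\pi^*$ and $\pi$ in the testing contexts, and call their state-action pairs $z_t=(s_t,a_t)$ and $z'_t=(s'_t,a'_t)$ respectively. Let $w_t$ be the Wasserstein distance between the laws of $z_t$ and $z'_t$, with $w_{-1}=0$, and let $e_t=\E|\pi(s_t)-\pi^*(s_t)|$.

Take a $1$-Lipschitz function $f$ on $S\times A$. Then $h(s)=f(s,\pi(s))$ is $(1+L)$-Lipschitz, so $H(z)=\int h\,dT(\cdot|z)$ is $\lambda$-Lipschitz. For $t\ge1$,\footnote{All expectations are finite. The pairs $z_t$ and $z'_0$ lie in one bounded set. Lipschitz functions of $z'_t$ are then integrable by induction, on applying the identity $\E f(z'_t)=\E H(z'_{t-1})$ with $|f|$ in place of $f$.}
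\begin{align*}
|\E f(z_t)-\E f(z'_t)|
&\le e_t+|\E h(s_t)-\E h(s'_t)|\\
&= e_t+|\E H(z_{t-1})-\E H(z'_{t-1})|
\;\le\; e_t+\lambda w_{t-1}.
\end{align*}
The resulting bound also holds at $t=0$, because $s_0$ and $s'_0$ have the same law. Taking the supremum over $f$ gives $w_t\le e_t+\lambda w_{t-1}$, and hence $w_t\le\sum_{k\le t}\lambda^{t-k}e_k$. Since $R$ is $L_R$-Lipschitz,
\begin{equation}
\label{eq:return}
J^{\pi^*}-J^{\pi}
\le L_R\sum_{t\ge0}\gamma^tw_t
\le\frac{L_R}{1-\gamma\lambda}\sum_{k\ge0}\gamma^ke_k
=\frac{L_R\;\Ed|\pi(s)-\pi^*(s)|}{(1-\gamma)(1-\gamma\lambda)} .
\end{equation}
Now fix the initialisations, take $\pi=\stu$ and insert \eqref{eq:action}.
\end{proof}

Two observations follow from the proof.
\begin{enumerate}
\item The factor $\kappa$ comes from interpolation. By \eqref{eq:near} and \eqref{eq:return}, \emph{every} $L$-Lipschitz policy $\pi$ that fits the data and has $\gamma L_T(1+L)<1$ satisfies
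\begin{equation}
\label{eq:det}
J^{\pi^*}-J^{\pi}\le\frac{L_R\,\kappa\,\bar r\,\Lip(\pi)}{(1-\gamma)\big(1-\gamma L_T(1+L)\big)} .
\end{equation}
This includes a single network of finite width.
\item We never multiply two elements of $B$ or transform the kernel. Thus $B$ may be any finite subset of $G$ that contains the identity, and the architecture need not be compatible with $\psi$.
\end{enumerate}

\section{Discussion and limitations}
The order of operations in Step~2 matters. Lemma~2 of \citet{wel25} provides, for each test state, an event of probability at least $1-\epsilon$ on which the action error at that state is small. Their final step integrates this estimate over $d^{\pi^*}$ at the same confidence level. The event varies with the state, however, so this inference needs a further argument. Integrating first leaves the single random variable $Z$, and the issue does not arise.

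The original theorem specifies its constants only by what they depend on, and \eqref{eq:constants} meets that specification. Our second constant also has the explicit bound
\[
\bar C_{\Sigma_\infty}(\epsilon)\le\sqrt{2\ln(2/\epsilon)}\;\Ed\sqrt{\Sigma_\infty(s)},
\]
which is proved in Appendix~\ref{app:constants}.

Because the student is random, the assumption on its Lipschitz constant is itself an event. Theorem~\ref{thm:main} measures probability under the law of the initialisations, as the original proof does. One could instead condition on the assumption, and Appendix~\ref{app:conditional} covers that reading.

We do not reprove the lemma of \citet{gerken}, which also applies before convergence and away from the orbits of the data. We also inherit two limitations of the theorem. The condition $\gamma L_T(1+L)<1$ is restrictive. Moreover, the constants change with the dataset, so a smaller $\kappa$ is only guaranteed to improve the bound if they stay under control.

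\section{Conclusion}
The generalisation bound for ensembles of distilled policies follows from three elementary facts. A Lipschitz interpolant is accurate near a training state with the correct label. The fluctuation of the ensemble is a process of fixed law divided by $\sqrt N$. Action errors propagate at most geometrically through Lipschitz dynamics. The symmetry of the task is needed only to supply the nearby training state.

\appendix

\section{Size of the constants}
\label{app:constants}

\subsection{The subgroup term}
The original proof relies on the kernel symmetry $\Theta(\psi(g)s,\psi(g)x)=\Theta(s,x)$, which we did not need. When it holds, Step~1 also gives the particular constant computed there. With $s$, $x$, $g$ and $b$ as in that step,
\begin{align*}
|\mean(s)-\pi^*(s)|=|\mean(s)-\mean(x)|
&=\Big|\sum_i\alpha_i\big[\Theta(\bar s,\psi(g)^\top x_i)-\Theta(\bar s,\psi(b)^\top x_i)\big]\Big|\\
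&\le\kappa\,\ell(\bar s)\sum_i|\alpha_i|\,\|x_i\|
\le\kappa\,\ell(\bar s)\,\|\alpha\|\Big(\sum_i\|x_i\|^2\Big)^{1/2}.
\end{align*}
The right-hand side is the quantity $\kappa\,C_\Theta(\bar s)$ of \citet[Appendix~E.2]{wel25} at convergence. It can replace \eqref{eq:near} in Step~2 with no other change.

\subsection{The ensemble term}
By definition, $\bar C_{\Sigma_\infty}(\epsilon)$ is the smallest $c$ such that $\Ed|\stu(s)-\mean(s)|\le c/\sqrt N$ with probability at least $1-\epsilon$. This is the estimate that the original proof needs, so no constant that is valid there is smaller than ours. A standard exponential moment argument gives a closed form.

\begin{proposition}
Let $\sigma(s)=\sqrt{\Sigma_\infty(s)}$ and $\bar\sigma=\Ed\sigma(s)$. Then $\bar C_{\Sigma_\infty}(\epsilon)\le\bar\sigma\sqrt{2\ln(2/\epsilon)}$.
\end{proposition}
\begin{proof}
By Tonelli's theorem, the states with $\sigma(s)=0$ almost surely contribute nothing to $Z$. In particular the claim holds if $\bar\sigma=0$. Otherwise let $\nu$ be the probability measure with density $\sigma/\bar\sigma$ with respect to $d^{\pi^*}$, so that $Z/\bar\sigma=\E_{s\sim\nu}|\xi(s)/\sigma(s)|$ almost surely. Each $\xi(s)/\sigma(s)$ is standard normal. For $v>0$, Jensen's inequality and $e^{v|a|}\le e^{va}+e^{-va}$ give
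\[
\E\,e^{vZ/\bar\sigma}\le\E_{s\sim\nu}\,\E\,e^{v|\xi(s)|/\sigma(s)}\le2e^{v^2/2}.
\]
Markov's inequality yields $\Prob(Z>v\bar\sigma)\le2e^{-v^2/2}$. Take $v=\sqrt{2\ln(2/\epsilon)}$.
\end{proof}

For a single state, the original proof obtains the multiplier $\sqrt{W_0(2/(\pi\epsilon^2))}$, where $W_0$ is the Lambert function. Our closed-form multiplier is somewhat larger, but it applies to the average over states, and the ratio of the two tends to $1$ as $\epsilon\to0$.

\section{Conditioning on the Lipschitz assumption}
\label{app:conditional}
Let $E$ be the event that the student satisfies the assumption of Theorem~\ref{thm:main}. This may mean $\Lip(\stu)\le L$ for a fixed $L$ with $\gamma L_T(1+L)<1$. It may also mean that $L=\Lip(\stu)$ is finite and satisfies $\gamma L_T(1+L)<1$. Let $q(\epsilon)$ be the $(1-\epsilon)$-quantile of $\Lip(\xi)$, which does not depend on $N$.

\begin{proposition}
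If $\Prob(E)>0$, then $q(\epsilon)$ is finite. Conditionally on $E$, the bound \eqref{eq:main} then holds with probability at least $1-\epsilon$, with $\bar C_{\Sigma_\infty}(\epsilon)$ replaced by $2\bar r\,q(\epsilon)$.
\end{proposition}
\begin{proof}
For finiteness we use the Gaussian zero-one law: under a centred Gaussian process on a countable index set, a measurable linear space of paths has probability $0$ or $1$ \citep{kallianpur,jain}. By separability, $\Lip(\xi)$ can be computed on a countable set of states, on which the Lipschitz paths form such a space. On $E$ the path $\xi=\sqrt N(\stu-\mean)$ is Lipschitz. Hence it is Lipschitz almost surely, and $q(\epsilon)<\infty$.

By \eqref{eq:model}, the event
\[
E'=\big\{\Lip(\stu)\le\Lip(\mean)+q(\epsilon)/\sqrt N\big\}
\]
has probability at least $1-\epsilon$. Both $E$ and $E'$ are sublevel sets of the random variable $\Lip(\stu)$, so one contains the other. In either case $\Prob(E'\mid E)\ge\Prob(E')\ge1-\epsilon$. The student fits the data, so \eqref{eq:det} applies to it on $E$. Since $\kappa\le2$, on $E'$ we have
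\[
\kappa\,\bar r\,\Lip(\stu)\le\kappa\,\bar C_\Theta+\frac{2\bar r\,q(\epsilon)}{\sqrt N}. \qedhere
\]
\end{proof}

\end{document}
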